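\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mv}{\mathcal V}
\newcommand{\ms}{\mathcal S}
\newcommand{\mt}{\mathcal T}
\newcommand{\xc}{\textsc{x3c}}

\title{Short Proofs that Nanson's and Baldwin's Rules\\ Are Hard to Manipulate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nanson's and Baldwin's rules apply the Borda count repeatedly,
discarding weak candidates as they go. Narodytska, Walsh and Xia
showed that, with unweighted votes and an unbounded number of
candidates, it is NP-complete under either rule to decide whether one
manipulator can make a given candidate win. We give short and
complete proofs for both rules. Each reduction is a small table of
pairwise margins. For Baldwin's rule, the scores have a closed form
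up to the one elimination that matters. For Nanson's rule, the
preferred candidate has won or lost after three rounds. Neither
reduction depends on how ties are broken.
\end{abstract}

\section*{Introduction}

A basic question in computational social choice is how much work it
takes to vote strategically. Can a voter who knows all the other
votes quickly find a ballot that elects her favourite? Under the
Borda rule she can, whenever such a ballot exists \citep{btt}. The
main result of \citet{nwx} is that the question becomes NP-complete
under two elimination versions of Borda, those of Nanson and Baldwin.
The votes here are unweighted, and the candidates are part of the
input.

We give a simpler proof of this result. We keep the source problem
(exact cover) and the standard pair of votes used by
\citeauthor{nwx}, but build different elections. The savings come
from three places. Firstly, their proof for Baldwin's rule follows a
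cascade in which the elimination of each chosen set is interleaved
with the eliminations of its three elements, and it has to control
this cascade for every possible manipulating vote. We encode the
cover by the sets that \emph{survive}, and make the early loss of any
element fatal to the preferred candidate. There is then no cascade to
follow. Secondly, for Nanson's rule, we let an uncovered element
defeat the preferred candidate directly. After two rounds the
uncovered elements are her only rivals, so there is no endgame to
analyse. Finally, we measure all scores from the current average.
Every calculation then reduces to subtracting incoming from outgoing
weight in a graph. The only result that we assume is the
NP-completeness of exact cover.

\section*{Preliminaries}

There are $m$ candidates. A \emph{vote} is a linear order on them,
and a \emph{profile} is a list of votes. The \emph{Borda score}
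$s(x)$ of a candidate $x$ is the number of candidates ranked below
$x$, summed over the votes. In the \emph{unweighted coalitional
manipulation} problem we are given the profile of the
non-manipulators, a set of manipulators and a preferred candidate
$c$. We must decide whether the manipulators can add one vote each so
that $c$ wins.

\section*{Nanson's and Baldwin's Rules}

Both rules work in rounds, and in each round the Borda scores are
recomputed on the candidates that remain. Baldwin's rule eliminates
one candidate of lowest score \citep{baldwin}. Nanson's rule
eliminates every candidate whose score is below the average
\citep{nanson}. The last candidate left is the winner. Ties may be
broken by a fixed order or in favour of the manipulators. The choice
will not matter, since no tie has to be broken in our elections while
$c$ remains.

\section*{Unweighted Manipulation}

For both rules the problem is in NP: guess the manipulating votes
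(and any favourable tie-breaks) and run the rule. We prove hardness
by reduction from \textsc{exact 3-cover} (\xc), which is NP-complete
\citep[problem SP2]{gj}. An instance is a set $\mv$ of $q=3k\geq 3$
elements and a list $\ms$ of $t$ three-element subsets of $\mv$. The
question is whether $k$ of these sets cover $\mv$. Fewer than $k$
sets never do. We may assume that every element lies in some set, so
that $t\geq k$. For $\mt\subseteq\ms$, let $n_\mt(v)$ be the number
of sets in $\mt$ that contain the element $v$.

We specify the non-manipulators' profile by weighted arcs between
candidates, using the construction of \citet{mcgarvey}. An arc
$x\to y$ of weight $w$, where $mw$ is a positive integer, stands for
$mw$ copies of the two votes
\[
x\succ y\succ o_1\succ\cdots\succ o_{m-2}
\qquad\text{and}\qquad
o_{m-2}\succ\cdots\succ o_1\succ x\succ y,
\]
where $o_1,\ldots,o_{m-2}$ are the other candidates. Our weights are
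polynomially bounded, so the profiles can be written down in
polynomial time. In any round, the \emph{balance} $b(x)$ is the
weight leaving $x$ minus the weight entering $x$, counting only arcs
between remaining candidates.

\begin{lemma}\label{lem}
Add one manipulating vote to such a profile. In a round with $r$
candidates, let $\bar s$ be the average score, and let $p(x)$ be the
number of remaining candidates that the manipulator ranks below $x$.
Then
\begin{equation}\label{eq}
s(x)-\bar s \;=\; m\,b(x)+p(x)-\tfrac{r-1}{2}.
\end{equation}
In particular:
\begin{itemize}
\item[(a)] if all weights are integers, Baldwin's rule eliminates,
among the candidates of least balance, the one that the manipulator
ranks lowest;
\item[(b)] Nanson's rule keeps $x$ if $b(x)\geq 1$, and eliminates
$x$ if $b(x)\leq -1$.
\end{itemize}
\end{lemma}

\begin{proof}
The two votes above agree that $x\succ y$ and disagree on every other
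pair. Together they therefore give each remaining candidate $r-1$
points, except that $x$ gains a point and $y$ loses one if both
remain. The manipulator's points are $0,1,\ldots,r-1$, with average
$(r-1)/2$. Summing gives \eqref{eq}. Parts (a) and (b) follow because
the values of $p$ are distinct and lie between $0$ and $r-1<m$.
\end{proof}

\begin{theorem}\label{thm:baldwin}
Unweighted coalitional manipulation of Baldwin's rule is NP-complete,
even with a single manipulator.
\end{theorem}

\begin{proof}
The candidates are $\mv\cup\ms\cup\{c,d\}$. For all $v\in\mv$ and
$S\in\ms$ we have the following arcs.
\[
\begin{array}{l|ccccc}
\text{arc} & v\to S\ (\text{if } v\in S) & d\to S & c\to v & v\to d & d\to c\\
\hline
\text{weight} & 1 & 1 & 7q+5 & 7q & 7q^2-k-4
\end{array}
\]
The multiples of $7q$ form a heavy triangle $c\to v\to d\to c$ for
each $v$, which affects no balance until one of its corners is
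eliminated. So long as only sets have been eliminated, and $\mt$ is
the family of remaining sets, the balances are
\begin{equation}\label{bal}
b(S)=-4,\qquad b(v)=n_\mt(v)-5,\qquad b(d)=|\mt|-k-4,\qquad b(c)=5q+k+4.
\end{equation}
Thus an element falls below the sets exactly when $\mt$ stops
covering it, and $d$ comes down to their level exactly when
$|\mt|=k$.

Suppose $k$ sets cover $\mv$. The manipulator ranks $c$ first, the
other $t-k$ sets last, and $d$ immediately above those. By
\eqref{bal}, the least balance is $-4$ while $\mt$ contains the
cover. By Lemma~\ref{lem}(a), the other $t-k$ sets are eliminated,
followed by $d$. From then on no arc enters $c$, so $b(c)\geq 0$ and
$p(c)=r-1$. By \eqref{eq}, $c$ is above the average in every later
round, and wins.

Conversely, suppose some vote makes $c$ win. We claim that the first
candidate outside $\ms$ to be eliminated is $d$. Otherwise it is an
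element, and in the next round
\[
b(c)=(5q+k+4)-(7q+5)=-5k-1\leq -6 .
\]
Every other balance was at least $-5$ for the sets and elements, and
none of these has decreased, while $b(d)$ has risen by $7q$ and is
positive. So $c$ is eliminated, a contradiction. This proves the
claim. Now $d$ cannot be eliminated while $|\mt|>k$, as its balance
exceeds that of the sets. Hence there is a round in which \eqref{bal}
holds with $|\mt|=k$. The candidate eliminated in that round is a set
or $d$, so the least balance is $-4$. Therefore $n_\mt(v)\geq 1$ for
every $v$, and the $k$ sets in $\mt$ cover $\mv$.
\end{proof}

For Nanson's rule we turn the triangles around, so that the elements
beat $c$. We also add a candidate $z$, whose arcs hold up $d$ and the
sets for just one round.

\begin{theorem}\label{thm:nanson}
Unweighted coalitional manipulation of Nanson's rule is NP-complete,
even with a single manipulator.
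\end{theorem}

\begin{proof}
The candidates are $\mv\cup\ms\cup\{c,d,z\}$. Listing one set twice
if necessary, we may assume that $m=q+t+3$ is even. For all $v\in\mv$
and $S\in\ms$ we have the following arcs.
\[
\begin{array}{l|cccccc}
\text{arc} & v\to S\ (\text{if } v\in S) & v\to c & d\to v & c\to d & d\to z & S\to z\\
\hline
\text{weight} & 2 & 1 & 2n_\ms(v) & 6t+q & q+1 & 6+\frac12-\frac km
\end{array}
\]
Note that the arcs $d\to v$ have total weight $6t$. Fix any
manipulating vote. We follow the election using Lemma~\ref{lem}(b).

\emph{Round 1.} The balances are
\[
b(v)=b(d)=1,\qquad b(c)=6t,\qquad b(z)\leq -1,\qquad b(S)=\tfrac12-\tfrac km .
\]
So $z$ is eliminated, while $c$, $d$ and all elements stay. For a set
$S$, equation \eqref{eq} reads $s(S)-\bar s=p(S)-k+\frac12$. Hence
the sets eliminated are exactly those in the last $k$ places of the
manipulating vote. Call this family $\mt$.

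\emph{Round 2.} The balances of the remaining candidates are
\[
b(v)=1-2n_\mt(v),\qquad b(d)=-q,\qquad b(c)=6t,\qquad b(S)=-6 .
\]
The survivors are therefore $c$ and the elements not covered by
$\mt$. If there are no such elements, $c$ has won.

\emph{Round 3.} Otherwise the only arcs left are the arcs $v\to c$
from the uncovered elements. So $b(c)\leq -1$, and $c$ is eliminated.

Thus $c$ wins if and only if the sets in the last $k$ places of the
manipulating vote cover $\mv$. Such a vote exists if and only if the
\xc{} instance has a solution.
\end{proof}

No score in these three rounds equals the average. The same proof
therefore applies to the variant of Nanson's rule that also
eliminates candidates with exactly the average score.

\section*{Other Related Work}

Theorems~\ref{thm:baldwin} and~\ref{thm:nanson} are Theorems~1 and~2
of \citet{nwx}. They reappear in the journal article of
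\citet{dknwx}; our comparisons are with the 2011 paper. Several
ingredients come from that paper: the use of \xc{} with McGarvey's
pairs of votes, arcs from elements to the sets containing them,
multiplicities of order $m$ that outweigh the manipulator, and a
candidate whose score counts eliminations. Its Baldwin election has
two auxiliary candidates, and its profile is built in two stages, the
second correcting the scores produced by the first. Ours has one
auxiliary candidate and is given outright.

For Nanson's rule, the 2011 paper defers the proof to a technical
report, but an unprinted outline is present in its \LaTeX{} source.
We owe to that outline the plan of eliminating the sets in the last
$k$ places in the first round and the covered elements in the second.
The outline uses three auxiliary candidates, and the unchosen sets
and one auxiliary candidate must still be eliminated in later rounds.
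Our election uses two, and a successful manipulation ends it in the
second round.

\citet{mnw} adapt the 2011 Baldwin construction, including its
cascade, to show that it is NP-complete to decide whether a candidate
wins under some way of breaking ties. The parallel between a
manipulating vote and a tie-breaking order, which
Lemma~\ref{lem}(a) makes exact, is already used there. \citet{bbp}
show that this tie-breaking problem is hard even with eight voters.
Like us, they read Borda scores off the weighted majority graph.
Theorem~\ref{thm:baldwin} could be deduced from such results by
replicating the profile $m$ times, but this would leave the work in
the cited reduction. Nor would it help with Nanson's rule, whose
tie-breaking problem is polynomial \citep{mnw}.

\section*{Conclusions}

We have given short, self-contained proofs that Baldwin's and
Nanson's rules are NP-complete to manipulate with unweighted votes,
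one manipulator and an unbounded number of candidates. Both rest on
one identity for Borda scores, and on triangles through the preferred
candidate, oriented one way for Baldwin's rule and the other way for
Nanson's. The proofs leave some questions unanswered. For instance,
our elections have polynomially many voters. Is there an equally
short reduction with a constant number? And can the same triangles
simplify hardness proofs for bribery and control under these rules?

\end{document}
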